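\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Smoothed Chebyshev Inertial Iteration for Optimally Accelerating Fixed-Point Iterations with Real Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Chebyshev inertial iteration of Wadayama and Takabe is intended for local contractions whose Jacobian at the fixed point has real eigenvalues. Its error bound holds for symmetric Jacobians, but can otherwise fail by a factor exponential in the dimension. This paper determines what is achievable on the whole class. With an explicit initial block of inertial factors, the local error is reduced by $e^{-L}$ in $O(\sqrt\kappa\,(d+L))$ iterations. Here $\kappa$ is the spectral condition number, and $d$, which never exceeds the dimension, is the number of symmetric diagonal blocks in a block triangular form of the Jacobian. Diagonalizability is not needed. A matching lower bound holds for all momentum and Krylov methods, whereas the original factors lose a factor $\log\kappa$. For strict contractions we also find the optimal complexities with and without momentum, and they can differ by a factor of order $\kappa^{1/4}$.
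\end{abstract}

\section{Introduction}

Gradient descent, the Jacobi method and proximal gradient methods are all instances of the {\em fixed-point iteration}
\begin{equation}\label{plain}
x^{(k+1)}=f(x^{(k)}),\qquad f:\mathbb R^n\to\mathbb R^n .
\end{equation}
A way to speed it up at no cost in memory is the {\em inertial iteration}
\begin{equation}\label{inertial}
x^{(k+1)}=x^{(k)}+\omega_k\bigl(f(x^{(k)})-x^{(k)}\bigr)
\end{equation}
with real {\em inertial factors} $\omega_k$.

Let $f$ be a Euclidean contraction near a fixed point $x^*$, with Jacobian $J^*$ at $x^*$. Suppose that the eigenvalues of $B:=I-J^*$ lie in $[a,b]\subset(0,2)$, and put
\[
\kappa:=\frac ba,\qquad \gamma:=\cosh^{-1}\frac{b+a}{b-a}=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
Wadayama and Takabe \cite{WT} let $1/\omega_k$ cycle through the $T$ Chebyshev roots of $[a,b]$. Their main theorem \cite[Theorem 1]{WT} states that
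\begin{equation}\label{old}
\limsup_{x^{(0)}\to x^*}\frac{\|x^{(\ell T)}-x^*\|}{\|x^{(0)}-x^*\|}\le\sech(T\gamma)^\ell .
\end{equation}

The proof of (\ref{old}) replaces a norm by a spectral radius. This is legitimate when $J^*$ is symmetric. In general it yields only the exponential rate as $\ell\to\infty$, which does not bound the number of iterations. For example, let $f(x)=J^*x$ with
\begin{equation}\label{example}
J^*=\begin{pmatrix}3/4&1/2\\0&0\end{pmatrix}.
\end{equation}
Then $\|J^*\|=\sqrt{13}/4<1$, $a=1/4$ and $b=1$. For $T=1$ the factor is $8/5$, and one step sends $(0,1)^\top$ to $(4/5,-3/5)^\top$. The error ratio is $1$, while the right side of (\ref{old}) is $3/5$.

In this paper we replace (\ref{old}) by a bound that holds for every local contraction with spectrum as above, and we prove that it is optimal. The relevant parameter is the {\em depth} $d\le n$ of the Jacobian, which is $1$ in the symmetric case. The proposed {\em smoothed Chebyshev inertial iteration} begins with $k_0\le21d\sqrt\kappa$ explicit steps and then runs the iteration of \cite{WT}. At $k=k_0+\ell T$ its error ratio is at most
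\[
(k/k_0)^{d-1}\sech(T\gamma)^\ell .
\]
It follows that $O(\sqrt\kappa(d+L))$ steps reduce the error by $e^{-L}$, and we show that no momentum or Krylov method does better. We also determine how large the depth can be before inertial factors lose their advantage over (\ref{plain}).

\section{Smoothed Chebyshev Inertial Iterations}

\subsection{Inertial iteration}

Norms are Euclidean norms and the induced operator norms, and $\|P\|_{[a,b]}:=\max_{[a,b]}|P|$. All constants hidden in $O$, $\Omega$ and $\Theta$ in iteration counts are absolute. The interval $[a,b]$ only has to contain the spectrum, so we decrease $a$ if necessary and assume $\kappa\ge4$. Then
\begin{equation}\label{gamma}
2\le\gamma\sqrt\kappa\le2.2,\qquad e^\gamma\le3 .
\end{equation}

If $f$ is differentiable at $x^*$, the chain rule applied to (\ref{inertial}) gives
\begin{equation}\label{linear}
x^{(k)}-x^*=p(B)(x^{(0)}-x^*)+o(\|x^{(0)}-x^*\|),
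\end{equation}
where $p(\lambda)=\prod_{i<k}(1-\omega_i\lambda)$. One period of the method of \cite{WT} consists of the factors
\begin{equation}\label{cheb}
\left[\frac{b+a}2+\frac{b-a}2\cos\frac{(2i+1)\pi}{2T}\right]^{-1},\quad 0\le i<T .
\end{equation}
Its polynomial $\beta_T$ is the Chebyshev polynomial of $[a,b]$ normalized by $\beta_T(0)=1$, and $\|\beta_T\|_{[a,b]}=\sech(T\gamma)$.

\subsection{Norm condition}

By (\ref{linear}), the worst local error ratio is exactly $\|p(B)\|$. We say that a real square matrix has {\em depth at most $d$} if, in some orthonormal basis, it is block upper triangular with at most $d$ diagonal blocks, all of them symmetric. By the Schur decomposition, {\em every $n\times n$ matrix with real eigenvalues has depth at most $n$.} Throughout the paper,
\[
m:=d-1 .
\]

Let $\mathcal B_d(a,b)$ be the set of real square matrices $B$, of any size, that have depth at most $d$, have all eigenvalues in $[a,b]$, and satisfy $B+B^\top\succeq0$. The last condition holds whenever $\|J^*\|\le1$, and hence for every local contraction. The choice $d=n$ therefore adds nothing to the assumptions of the Introduction.

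The following sufficient condition for $\|p(B)\|$ to be small involves neither the eigenvectors nor the size of $B$. Its proof, like those of the later statements, is in the Appendix.

\begin{lemma}\label{calculus}
Let $B\in\mathcal B_d(a,b)$, $0<\delta\le1$ and $M>0$. Let $p$ be a real polynomial with zeros of order at least $d$ at $a$ and $b$. Suppose that for each $\lambda\in(a,b)$ there is an $h\in(0,1]$ such that $|p(z)|\le Mh^d$ on the complex disc $|z-\lambda|\le\delta h\lambda$. Then
\[
\|p(B)\|\le3\cdot22^d\,\delta^{-m}M .
\]
\end{lemma}

\subsection{Smoothed Chebyshev inertial iteration}

Lemma \ref{calculus} allows $p$ to oscillate quickly on the scale of $\log\lambda$, provided that its amplitude is small there. The polynomial $\beta_T$ has constant amplitude, so we multiply it by an envelope. Put $r:=\lceil6\sqrt\kappa\,\rceil$ and
\begin{align}
v(\lambda)&:=\prod_{j=1}^r\left(1-\frac{\lambda}{b\sin^2\frac{j\pi}{2r+1}}\right),\nonumber\\
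s(\lambda)&:=\left(1-\frac\lambda a\right)\left(1-\frac\lambda b\right)v(\lambda)^3 .\label{smoother}
\end{align}
The degree $k_0:=d(3r+2)$ of $s^d$ satisfies
\begin{equation}\label{k0}
18d\sqrt\kappa\le k_0\le21d\sqrt\kappa .
\end{equation}
The smoothed Chebyshev inertial iteration takes as its first $k_0$ factors the reciprocals of the roots of $s^d$, with multiplicity and in any order. Afterwards it repeats the factors (\ref{cheb}). All its factors are positive and depend only on $a,b,d$ and $T$.

The initial block is executed once, and it protects any polynomial that follows it.

\begin{lemma}\label{smoothing}
For every $B\in\mathcal B_d(a,b)$ and every real polynomial $P$ of degree at most $K$,
\[
\|s(B)^dP(B)\|\le\frac17\left(1+\frac K{k_0}\right)^{m}\|P\|_{[a,b]} .
\]
\end{lemma}

The choice $P=\beta_T^\ell$ leads to the main result.

\begin{theorem}\label{main}
Let $f$ be differentiable at its fixed point $x^*$, with $I-J^*\in\mathcal B_d(a,b)$. Let $T\ge1$, $\ell\ge0$ and $k=k_0+\ell T$. For all $x^{(0)}$ in a neighborhood of $x^*$, the smoothed Chebyshev inertial iteration satisfies
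\begin{equation}\label{new}
\|x^{(k)}-x^*\|\le\left(\frac k{k_0}\right)^{d-1}\sech(T\gamma)^\ell\,\|x^{(0)}-x^*\| .
\end{equation}
If $f(x)=x^*+J^*(x-x^*)+O(\|x-x^*\|^{1+\nu})$ for some $\nu\in(0,1]$, then one neighborhood serves for all $\ell$.
\end{theorem}

For $d=1$ the factor in (\ref{new}) is that of (\ref{old}).

\subsection{Optimality}

A {\em span method} is any rule for which
\[
x^{(k)}\in x^{(0)}+\operatorname{span}\{f(x^{(j)})-x^{(j)}:j<k\}.
\]
Its coefficients may depend arbitrarily on $f$ and $x^{(0)}$. For $f(x)=J^*x$ it produces $x^{(k)}=p(B)x^{(0)}$ with $\deg p\le k$ and $p(0)=1$. Our lower bounds for span methods hold for all such $p$, so they cover momentum methods, GMRES and Anderson acceleration.

Let $\mathcal F_d(a,b)$ be the class of local contractions, in any dimension, that are differentiable at $x^*$ and have $B\in\mathcal B_d(a,b)$. The exponent $d-1$ in (\ref{new}) and the order of $k_0$ are both necessary on this class.

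\begin{theorem}\label{lower}
Let $d\ge2$ and $k\ge1$. There are a linear map in $\mathcal F_d(a,b)$ and a unit vector $x^{(0)}$ for which every span method has
\[
\|x^{(k)}\|\ge\max\left\{1,\ 14^{-m}\left(1+\frac{k\gamma}m\right)^m\right\}e^{-k\gamma}.
\]
If $k\le d\sqrt\kappa/24$, then also $\|x^{(k)}\|\ge1/3$.
\end{theorem}

Fix a class of maps and $L\ge2$. Let $N_{\rm sp}$ be the least $k$ for which some span method achieves
\[
\limsup_{x^{(0)}\to x^*}\frac{\|x^{(k)}-x^*\|}{\|x^{(0)}-x^*\|}\le e^{-L}
\]
for every map in the class. Define $N_{\rm in}\ge N_{\rm sp}$ in the same way for the inertial iteration (\ref{inertial}), again allowing the factors to depend on $f$ and $x^{(0)}$.

\begin{corollary}\label{complexity}
On $\mathcal F_d(a,b)$ with $d\ge2$, both $N=N_{\rm sp}$ and $N=N_{\rm in}$ satisfy $N=\Theta(\sqrt\kappa\,(d+L))$ and
\[
\left|\gamma N-L-m\log\left(1+\frac Lm\right)\right|\le48d .
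\]
The smoothed iteration attains the upper bounds.
\end{corollary}

All our hard instances are direct sums of matrices of size at most $d$. For methods with predetermined coefficients, the lower bounds therefore hold already in dimension $n=d$.

The factors (\ref{cheb}) alone do not achieve this complexity.

\begin{proposition}\label{unsmoothed}
Let $d\ge2$ and $T,\ell\ge1$. Some linear map of $\mathbb R^d$ in $\mathcal F_d(a,b)$ has
\[
\|\beta_T(B)^\ell\|\ge\left(\frac T{9\lceil m/\ell\rceil}\right)^m\sech(T\gamma)^\ell .
\]
For every period $T\ge10$, the unsmoothed iteration needs $\ell T=\Omega(d\sqrt\kappa\log\kappa)$ to guarantee an error ratio below $1/3$ on $\mathcal F_d(a,b)$.
\end{proposition}

\subsection{Acceleration of convergence}

The comparison with the plain iteration in \cite{WT} takes $b=1$ and assumes that each plain step contracts the error by $1-a$. Accordingly, let $\mathcal G_d(\kappa)$ consist of the maps in $\mathcal F_d(1/\kappa,1)$ with $\|J^*\|\le1-1/\kappa$. On this class (\ref{plain}) needs $\Theta(\kappa L)$ steps, whatever the depth.

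\begin{theorem}\label{strict}
On $\mathcal G_d(\kappa)$ with $d\ge2$,
\begin{align*}
N_{\rm in}&=\Theta\bigl(\min\{\kappa L,\ \sqrt\kappa\,(d+L)\}\bigr),\\
N_{\rm sp}&=\Theta\bigl(\min\{\kappa L,\ \sqrt{\kappa L(d+L)}\}\bigr).
\end{align*}
The first order is attained by the better of the plain and the smoothed iteration. The second is attained by a heavy ball iteration with predetermined, iteration dependent coefficients.
\end{theorem}

Thus, as $\kappa\to\infty$, inertial factors gain an unbounded factor over the plain iteration if and only if $d=o(\sqrt\kappa L)$. With momentum the condition is $d=o(\kappa L)$.

\section{Proximal and Cascaded Iterations}

\subsection{Proximal iteration}

Let $f$ be an affine map with a symmetric matrix $A$, $\|A\|\le1$, followed by a componentwise function with derivative in $[0,1]$. Then $J^*=QA$ with $Q$ diagonal and $0\preceq Q\preceq I$. The symmetric matrix $\tilde J:=Q^{1/2}AQ^{1/2}$ has the same eigenvalues as $J^*$. Since $J^*Q^{1/2}=Q^{1/2}\tilde J$,
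\[
p(I-J^*)J^*=Q^{1/2}p(I-\tilde J)Q^{1/2}A .
\]
In this special case the initial block can therefore be replaced by one plain step: (\ref{old}) then holds with $x^{(1+\ell T)}$ in place of $x^{(\ell T)}$. That step cannot be omitted, because (\ref{example}) has the form $QA$.

\subsection{Cascaded gradient descent}

Split $x$ into blocks $x_1,\dots,x_d$, and let block $i$ take a gradient step on its own twice continuously differentiable objective:
\[
f_i(x)=x_i-\eta_i\nabla_{x_i}u_i(x_i,x_{i+1},\dots,x_d).
\]
The Jacobian is block triangular with symmetric diagonal blocks, and it may be defective. If $f$ is a local contraction and the spectrum of $B$ lies in $[a,b]$, Theorem \ref{main} applies with $d$ equal to the number of stages, whatever their sizes.

\section{Related Works}

Chebyshev step sizes for symmetric linear systems go back to Young \cite{Young}. Their use for nonlinear fixed-point iterations is developed in \cite{WT,TW}. Stable orderings are studied in \cite{AGZ}, and an adaptive version for nonquadratic minimization in \cite{LZZ}. For smooth strongly convex minimization, predetermined step sizes give partial acceleration \cite{AP} but cannot match momentum \cite{JH}. That gap is caused by nonlinearity. The gap in Theorem \ref{strict} occurs for linear maps with real spectrum, and it persists for adaptive factors.

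For nonsymmetric matrices, the asymptotic behavior of Chebyshev iteration, including the polynomial growth caused by Jordan blocks, is classical \cite{Manteuffel}. Embree \cite{Embree} compares the standard bounds for a finite number of steps. The recent complexity bounds of Chen et al.\ \cite{CEMMU} in terms of the spectral condition number involve the logarithm of the eigenvector condition number, which is unbounded on $\mathcal B_2(a,b)$. The Schur form bound for matrix functions \cite{GVL}, combined with Markov's inequality, gives $O(\sqrt\kappa(L+n\log(n\kappa L)))$ iterations on our class. Corollary \ref{complexity} removes the logarithm, replaces $n$ by $d$, and supplies the matching lower bound.

It is known that eigenvalues alone do not control the first $n-1$ steps of a Krylov method \cite{GPS}, and that value iteration cannot be accelerated in general during those steps \cite{GG}. Theorem \ref{lower} shows that predetermined methods stagnate for order $n\sqrt\kappa$ steps. GMRES for one known Jordan block is analyzed in \cite{TLF}, and transient growth of the plain iteration for cascades with symmetric blocks in \cite{AW}.

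Several ingredients are borrowed. The polynomial $v$ is the fourth-kind Chebyshev smoother of multigrid methods \cite{Lottes}. In Lemma \ref{calculus}, the passage from estimates on thin sectors to smooth functions follows an idea of Cowling et al.\ \cite{CDMY}. The direct sum argument parallels the minimax property of normal matrices \cite{GrGu}. The truncated binomial series in the proof of Theorem \ref{strict} is the one used for maximally flat filters \cite{Daubechies}.

\section{Examples}

The numbers in this section come from closed formulas and not from simulations.

\subsection{A two-stage cascade}

Let $a=10^{-6}$, $b=1$, $T=501$, $\lambda=(a+b)/2$ and
\[
B=\begin{pmatrix}\lambda&3/8\\0&\lambda\end{pmatrix}.
\]
Then $\|I-B\|<7/8$ and $\sech(T\gamma)\approx0.647$. Since $\lambda$ is a root of $\beta_T$, the spectral radius of $\beta_T(B)$ is zero. Its norm is $\frac38|\beta_T'(\lambda)|\approx243$. So one unsmoothed period can enlarge the error more than two hundredfold.

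\subsection{Growing depth}

Table \ref{orders} evaluates Theorem \ref{strict} at a fixed accuracy. The advantage of momentum is largest at $d=\sqrt\kappa$.

\begin{table}[htbp]
\caption{Order of the number of iterations on $\mathcal G_d(\kappa)$ for $L=2$}
\label{orders}
\centering
\begin{tabular}{lcccc}
\toprule
Depth $d$&$2$&$\kappa^{1/4}$&$\kappa^{1/2}$&$\kappa$\\
\midrule
Plain iteration&$\kappa$&$\kappa$&$\kappa$&$\kappa$\\
Best inertial factors&$\kappa^{1/2}$&$\kappa^{3/4}$&$\kappa$&$\kappa$\\
Best span method&$\kappa^{1/2}$&$\kappa^{5/8}$&$\kappa^{3/4}$&$\kappa$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For local contractions with real spectrum, the price of asymmetry at a fixed accuracy is $\Theta(\sqrt\kappa)$ iterations per level of depth, and an explicit initial block of inertial factors attains this price. As in \cite{WT}, the analysis is local and assumes exact arithmetic. We have not estimated the size of the neighborhood, which depends on the order of the factors. The constants have not been optimized, so the gain over the unsmoothed iteration is proved only for large $\kappa$.

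\appendix

\subsection{Preliminaries}

{\em Numerical range.} If $G$ is holomorphic near the set $W(X):=\{y^HXy:\|y\|=1\}$, then \cite{CP}
\begin{equation}\label{CP}
\|G(X)\|\le(1+\sqrt2)\max_{W(X)}|G| .
\end{equation}

{\em Entire functions} \cite{Achieser}. Write $\|\cdot\|_\infty$ for the supremum on $\mathbb R$. Suppose that $F$ is bounded and $F^{(d-1)}$ is Lipschitz with constant $\Lambda$. For every $\tau>0$, the Favard--Akhiezer--Krein theorem gives an entire $G$ of exponential type at most $\tau$ with
\begin{equation}\label{Jackson}
\|F-G\|_\infty\le(\pi/2)\Lambda\tau^{-d}.
\end{equation}
Any entire $G$ of type at most $\tau$ that is bounded on $\mathbb R$ satisfies Bernstein's inequalities $|G(z)|\le e^{\tau|\im z|}\|G\|_\infty$ and $\|G'\|_\infty\le\tau\|G\|_\infty$.

{\em Green function.} Define $g(z)\ge0$ by
\[
\frac{2z-a-b}{b-a}=\cosh(g(z)+i\theta),\qquad\theta\in\mathbb R .
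\]
Then $g(0)=\gamma$. If $\deg P\le K$, the function $\log|P|-Kg$ is subharmonic off $[a,b]$ and bounded above. This gives the Bernstein--Walsh inequality \cite{Ransford}
\begin{equation}\label{BW}
|P(z)|\le e^{Kg(z)}\|P\|_{[a,b]} .
\end{equation}
For real $y$, the quantity $|\cosh(g+i\theta)-y|^2$ equals $(\cos\theta-y\cosh g)^2+(1-y^2)\sinh^2g$. Hence
\begin{equation}\label{green}
g(z)\le\frac{|z-\lambda|}{\sqrt{(\lambda-a)(b-\lambda)}},\qquad a<\lambda<b .
\end{equation}

{\em Direct sums.} Let $\mathcal T$ be a compact set of real matrices. Suppose that $\max_{B\in\mathcal T}\|p(B)\|\ge E$ for every real $p$ with $\deg p\le k$ and $p(0)=1$. Then there are a finite direct sum $B$ of members of $\mathcal T$ and a unit vector $y$ such that $\|p(B)y\|\ge E$ for all these $p$.

To see this, write $\|p(B)y\|^2=c^\top Hc$, where $c$ is the coefficient vector of $p$ and $H$ is the Gram matrix of $y,By,\dots,B^ky$. As $B$ ranges over $\mathcal T$ and $y$ over unit vectors, these matrices have a compact convex hull. The form is convex in $c$ and linear in $H$. By the minimax theorem \cite{Sion}, one convex combination $H=\sum_l\pi_lH_l$ satisfies $c^\top Hc\ge E^2$ for all admissible $c$. This $H$ is the Gram matrix of the pair $(\bigoplus B_l,\bigoplus\sqrt{\pi_l}\,y_l)$.

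Direct sums preserve bounds on the spectrum and the norm. They also preserve a bound on the depth, as one sees by grouping the $i$th diagonal blocks of all summands.

\subsection{Proof of Lemma \ref{calculus}}

Put $B$ in block triangular form. Let $\Delta_\zeta:=\operatorname{diag}(I,\zeta I,\zeta^2I,\dots)$ and $B(\zeta):=\Delta_\zeta^{-1}B\Delta_\zeta$. The $(i,j)$ block of $B(\zeta)$ is $\zeta^{j-i}B_{ij}$. So $B(\zeta)$ is a polynomial in $\zeta$, and $B(0)$ is symmetric with spectrum in $[a,b]$.

Fix a complex unit vector $y$ and let $\phi(\zeta):=y^HB(\zeta)y$. For $|\zeta|=1$ the matrix $\Delta_\zeta$ is unitary, so $\re\phi\ge0$ on the unit circle and hence in the disc. Also $\phi(0)>0$. For $0<\eta<1$, Schwarz's lemma gives
\[
\phi(\eta)=\phi(0)\frac{1+\xi}{1-\xi}\quad\text{with }|\xi|\le\eta .
\]
Thus $W(B(\eta))$ lies in the open right half-plane and in the sector $|\arg z|\le2\arctan\eta\le2\eta$.

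Let $G$ be entire, of type at most $\tau$ and bounded on $\mathbb R$, where $\tau\ge d$. Take $\eta=d/(2\tau)$. Then $|G(\log z)|\le e^d\|G\|_\infty$ on the sector. The condition number of $\Delta_\eta$ is at most $\eta^{-m}$, so (\ref{CP}) yields
\begin{equation}\label{type}
\|G(\log B)\|\le(1+\sqrt2)e^d(2\tau/d)^m\|G\|_\infty .
\end{equation}

Let $F(u):=p(e^u)$ on $[\log a,\log b]$ and $F:=0$ elsewhere. Then $|F|\le M$, and $F\in C^m(\mathbb R)$ because of the zeros of $p$. If $|u|\le\delta h/2$, then $|e^u-1|\le\delta h$. Cauchy's estimate therefore gives
\[
|F^{(d)}(\log\lambda)|\le d!\,M(2/\delta)^d\le M\sigma^d,\qquad\sigma:=2d/\delta,
\]
for $a<\lambda<b$. So $F^{(m)}$ is Lipschitz with constant $M\sigma^d$.

Choose $G_j$ by (\ref{Jackson}) with $\tau=2^j\sigma$. Put $H_0:=G_0$ and $H_j:=G_j-G_{j-1}$ for $j\ge1$. Then
\[
\|H_0\|_\infty\le\pi M,\qquad\|H_j\|_\infty\le\pi2^{d-jd}M .
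\]
By Bernstein's inequality, $\sum_jH_j$ converges to $F$ uniformly together with its first $m$ derivatives.

The minimal polynomial of $B$ divides the product of the minimal polynomials of its diagonal blocks, so its Jordan blocks have size at most $d$. A function of $B$ therefore involves only derivatives of order at most $m$, and $p(B)=\sum_jH_j(\log B)$. By (\ref{type}),
\begin{align*}
\|p(B)\|&\le(1+\sqrt2)e^d(4/\delta)^m\pi M\Bigl(1+2^d\sum_{j\ge1}2^{-j}\Bigr)\\
&\le\tfrac38(1+\sqrt2)\pi\,(8e)^d\delta^{-m}M .
\end{align*}
The numerical factor is less than $3$, and $8e<22$.

\subsection{Proof of Lemma \ref{smoothing}}

Let $R:=2r+1$, so that $12\sqrt\kappa\le R\le14\sqrt\kappa$. Comparing zeros and values at $0$ shows that $v(b\sin^2\theta)=\sin(R\theta)/(R\sin\theta)$. Hence $\lambda v(\lambda)^2$, a polynomial of degree $R$, is bounded by $b/R^2\le a/144$ on $[a,b]$. In particular,
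\begin{equation}\label{ssmall}
\|s\|_{[a,b]}\le12^{-3}.
\end{equation}

For $\lambda\in(a,b)$ set
\[
h:=\frac{\lambda-a}\lambda\cdot\frac{b-\lambda}b\sqrt{\frac a\lambda},\qquad\frac1\delta:=21+\frac K{d\sqrt\kappa}.
\]
The number $h\lambda$ is at most each of $\lambda-a$, $b-\lambda$ and $\sqrt{(\lambda-a)(b-\lambda)/\kappa}$. Let $|z-\lambda|\le\delta h\lambda$. Then (\ref{green}) gives $g(z)\le\delta/\sqrt\kappa$, and (\ref{BW}) gives
\[
|zv(z)^2|\le\frac{a\,e^{14\delta}}{144},\qquad|P(z)|\le e^{K\delta/\sqrt\kappa}\|P\|_{[a,b]} .
\]
Moreover $|z|\ge(1-\delta)\lambda$, $|z-a|\le(1+\delta)(\lambda-a)$ and $|b-z|\le(1+\delta)(b-\lambda)$. Since $\delta\le1/21$,
\[
|s(z)|\le\frac{(1+\delta)^2}{(1-\delta)^{3/2}}\cdot\frac{h\,e^{21\delta}}{1728}\le\frac{h\,e^{21\delta}}{1440}.
\]
By the choice of $\delta$, we obtain $|s(z)^dP(z)|\le h^d(e/1440)^d\|P\|_{[a,b]}$. Lemma \ref{calculus} now bounds $\|s(B)^dP(B)\|$ by
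\[
\frac17\left(\frac{21\cdot22\,e}{1440}\right)^d\left(1+\frac K{21d\sqrt\kappa}\right)^m\|P\|_{[a,b]} .
\]
The claim follows from $462e<1440$ and (\ref{k0}).

\subsection{Proof of Theorem \ref{main}}

Put $X:=\beta_T(B)$, $\vartheta:=\sech(T\gamma)$ and $u_\ell:=(1+\ell T/k_0)^m\vartheta^\ell$. Lemma \ref{smoothing} gives $\|X^\ell s(B)^d\|\le u_\ell/7$. Together with (\ref{linear}), this proves (\ref{new}) for each fixed $\ell$.

For the last statement, let $\epsilon:=\|x^{(0)}-x^*\|$ and $y_j:=x^{(k_0+jT)}-x^*$. Write
\[
y_0=s(B)^d(x^{(0)}-x^*)+\xi_0,\qquad y_j=Xy_{j-1}+\xi_j .
\]
The remainder estimate is preserved by finite compositions. So there is a constant $C$, independent of $j$, such that $\|\xi_0\|\le C\epsilon^{1+\nu}$ when $\epsilon\le1/C$, and $\|\xi_j\|\le C\|y_{j-1}\|^{1+\nu}$ when $\|y_{j-1}\|\le1/C$. The matrix $X$ has spectral radius at most $\vartheta$ and Jordan blocks of size at most $d$. After enlarging $C$ we may also assume $\|X^j\|\le Cu_j$ for all $j$.

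Let $\epsilon\sup_ju_j\le1/C$, and suppose that $\|y_j\|\le u_j\epsilon$ for all $j<\ell$. Since $u_{\ell-j}\le u_\ell\vartheta^{-j}$, unrolling the recursion gives
\[
\|y_\ell\|\le u_\ell\epsilon\Bigl[\frac17+C^2\epsilon^\nu\Bigl(1+\sum_{j\ge1}\vartheta^{-j}u_{j-1}^{1+\nu}\Bigr)\Bigr].
\]
The series converges because $\vartheta^\nu<1$. For small $\epsilon$ the bracket is at most $1$, independently of $\ell$, and the claim follows by induction.

\subsection{Proof of Theorem \ref{lower}}

Let $S$ be the $d\times d$ lower shift matrix and $w(\lambda):=\lambda(1-\lambda/2)$. Let $\mathcal T_d(a,b)$ consist of
\[
B_\lambda:=\lambda I-w(\lambda)S\quad(a\le\lambda\le b),\qquad B_*:=a(I-S).
\]
We have $\|I-B_\lambda\|\le|1-\lambda|+w(\lambda)<1$. Also $\|(1-a)I+aS\|<1$, since equality would require a nonzero vector with $Sy=y$. These matrices thus define maps in $\mathcal F_d(a,b)$.

For a real polynomial $p$ of degree at most $k$, let $E=E(p)$ be the maximum of $\|p(B)\|$ over $\mathcal T_d(a,b)$. By the direct sum argument, it suffices to bound $E$ from below when $p(0)=1$. The entries of $p(B_\lambda)$ give
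\begin{equation}\label{deriv}
w(\lambda)^j\,|p^{(j)}(\lambda)|/j!\le E\qquad(a\le\lambda\le b,\ 0\le j\le m).
\end{equation}
Similarly, $p(B_*)=\sum_{i\le m}c_iS^i$ with $c_i:=(-a)^ip^{(i)}(a)/i!$, so $|c_i|\le E$. The case $j=0$ of (\ref{deriv}) and (\ref{BW}) give $E\ge e^{-k\gamma}$.

{\em The polynomial factor.} The polynomial $Q:=w^mp^{(m)}/m!$ has degree at most $k+m$ and vanishes to order at least $m$ at $0$. Put
\[
\xi(z):=\sqrt{\frac{1-z/a}{1-z/b}},\qquad\varphi:=\frac{1-\xi}{1+\xi},
\]
with the principal root. Then $\varphi$ maps the complement of $[a,b]$ in the Riemann sphere conformally onto the unit disc, and $\varphi(0)=0$. The maximum principle for $\log|Q/\varphi^m|-(k+m)g$ gives $|Q|\le E|\varphi|^me^{(k+m)g}$.

For $0\le x\le a$ we have $0\le\varphi(x)\le1-\xi(x)^2\le x/a$ and $e^{g(x)}\le3$. Also $w(x)\ge3x/4$, because $a<1/2$. Finally $g(x)\le\gamma-x/\sqrt{ab}$, because $g'(x)=-[(a-x)(b-x)]^{-1/2}$. Hence
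\[
|p^{(m)}(x)|/m!\le E(4/a)^me^{k\gamma-kx/\sqrt{ab}} .
\]
Taylor's formula at $a$, evaluated at $0$, now yields
\begin{align*}
1&\le mE+E\,4^me^{k\gamma}\int_0^1my^{m-1}e^{-ky/\sqrt\kappa}\,dy\\
&\le mE+E\,4^me^{k\gamma}\min\{1,m\sqrt\kappa/k\}^m .
\end{align*}
Let $u:=k\gamma/m$. By (\ref{gamma}), the minimum is at most $\min\{1,2.2/u\}\le3.2/(1+u)$. Since $e^{k\gamma}\ge(1+u)^m$ and $m+12.8^m\le14^m$, we get $1\le E\,14^me^{k\gamma}(1+u)^{-m}$.

{\em Stagnation.} We prove a more general estimate, in which $p(0)$ is arbitrary. If $k\le d\sqrt\kappa/24$ and $0\le\eta\le a$, then
\begin{equation}\label{plateau}
|p(-\eta)|\le3e^{d\eta/a}E(p).
\end{equation}
The case $\eta=0$ completes the proof of the theorem.

Let $\theta:=1+\eta/a$ and $P_j:=\sum_{i<j}c_i\theta^i$. These are the Taylor sums of $p$ at $a$, evaluated at $-\eta$. We claim that
\begin{equation}\label{tail}
|p(-\eta)-P_j|\le E\qquad(d/2\le j\le m).
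\end{equation}
If $\kappa<144$, then $k<d/2$ and the left side is zero. Otherwise consider the interval $[16a,b/2]$, on which $w\ge8a$. Seen from $-a$, its endpoints have ratio $(b/2+a)/(17a)\ge\kappa/34\ge4$. By (\ref{gamma}), its Green function is at most $13/\sqrt\kappa$ on $[-a,a]$. Apply (\ref{deriv}) and (\ref{BW}) to $p^{(j)}$ on this interval. The Taylor remainder is then at most
\[
(2a)^j(8a)^{-j}e^{13k/\sqrt\kappa}E\le2^{-d}e^{13d/24}E\le E,
\]
which proves (\ref{tail}).

The vector $y:=(\theta^{-j})_{j=1}^d$ has $\|y\|^2\le d$ and $(p(B_*)y)_j=\theta^{-j}P_j$. Hence $\sum_j\theta^{-2j}P_j^2\le dE^2$. The range in (\ref{tail}) contains $\lfloor d/2\rfloor\ge d/3$ integers, so one of them has $|P_j|\le\sqrt3\,\theta^dE$. Since $1+\sqrt3<3$, (\ref{plateau}) follows.

\subsection{Proof of Corollary \ref{complexity}}

Theorem \ref{lower} gives $N>d\sqrt\kappa/24$ and $\gamma N\ge L$. Inserting the latter into its polynomial factor gives
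\[
\gamma N\ge L+m\log(1+L/m)-m\log14 .
\]

For the upper bounds, take $\ell=1$ and
\[
T:=\lceil(L+m\log(1+L/m)+1)/\gamma\rceil .
\]
Then $T\gamma\le2L+2.1\le4L$ and $k_0\gamma\ge36d$, so $T/k_0\le L/m$. The factor in (\ref{new}) is at most $2(1+L/m)^me^{-T\gamma}\le e^{-L}$. By (\ref{gamma}) and (\ref{k0}),
\[
\gamma(k_0+T)\le L+m\log(1+L/m)+2.1+46.2d .
\]
This implies both upper bounds.

\subsection{Proof of Proposition \ref{unsmoothed}}

Let $p:=\beta_T^\ell$, $j:=\lceil m/\ell\rceil$ and $E:=\max_\lambda\|p(B_\lambda)\|$, so that (\ref{deriv}) holds. If $T\le9j$, the inequality follows from $E\ge|p(a)|$.

Let $T>9j$, and write $\lambda(\theta):=\frac{b+a}2+\frac{b-a}2\cos\theta$. At $\theta_0:=\lceil T/2\rceil\pi/T$ we have $|p(\lambda(\theta_0))|=\sech(T\gamma)^\ell$. The angles $\theta_0+(i-\frac12)\pi/T$, $1\le i\le j$, give $j\ell\ge m$ zeros of $p$, counted with multiplicity. These zeros are within $\pi bj/(2T)$ of $\lambda(\theta_0)$.

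All these angles lie in $[\pi/2,2\pi/3]$. There $\lambda\in[b/4,5b/8]$, and $w(\lambda)\ge\lambda(1-\lambda/b)\ge3b/16$. The remainder formula for Hermite interpolation at $m$ of the zeros, together with (\ref{deriv}), gives
\[
\sech(T\gamma)^\ell\le E\left(\frac{16}{3b}\cdot\frac{\pi bj}{2T}\right)^m\le E\left(\frac{9j}T\right)^m .
\]

Now suppose that $T\ge10$ and that $k=\ell T$ steps guarantee a ratio below $1/3$. Theorem \ref{lower} gives $k>d\sqrt\kappa/24$, so we may assume that $\kappa$ exceeds a large absolute constant. The inequality just proved gives
\[
\ell\log\cosh(T\gamma)\ge m\log\frac T{9j}.
\]
If $T\ge\kappa^{1/4}$, then $j/T\le m/k+1/T\le25\kappa^{-1/4}$, and so $k\gamma\ge m\log(\kappa^{1/4}/225)$. If $T<\kappa^{1/4}$, then $\ell\ge d$ and $j=1$. In this case $kT\gamma^2/2\ge m\log(10/9)$, and so $k=\Omega(d\kappa^{3/4})$.

\subsection{Proof of Theorem \ref{strict}: span methods}

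Here $a=1/\kappa$ and $b=1$. Every map in $\mathcal G_d(\kappa)$ satisfies
\begin{equation}\label{coercive}
y^\top By\ge a\|y\|^2\quad\text{for all }y .
\end{equation}
The direct sum argument for $1\times1$ matrices, with (\ref{BW}), gives
\begin{equation}\label{classical}
N_{\rm in}\ge N_{\rm sp}\ge L/\gamma\ge\sqrt\kappa L/2.2 .
\end{equation}

{\em Upper bound.} The plain iteration and Corollary \ref{complexity} give the upper bound on $N_{\rm in}$. They also give the one on $N_{\rm sp}$, unless $L\le d\le\kappa L$.

In that range let $\tau:=ad/(8L)\le1/8$. Let $s$ and $k_0$ now refer to the interval $[\tau,1+\tau]$, whose endpoint ratio lies between $9$ and $9\kappa L/d$. Define
\[
U:=s^{2d}\sum_{j=0}^{d-1}\binom{2d+j-1}j(1-s)^j .
\]
The sum is a Taylor polynomial of $s^{-2d}$ at $s=1$. Therefore $1-U(z)$ is divisible by $(1-s(z))^d$, and hence by $z^d$. Also $U(\tau)=0$. So
\[
p(\lambda):=\frac{1-U(\lambda+\tau)}{(1+\lambda/\tau)^d}
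\]
is a real polynomial with $p(0)=1$ and $\deg p\le3k_0\le189\sqrt{\kappa Ld}$.

The binomial coefficients sum to $\binom{3d-1}{d-1}\le8^d$. By (\ref{ssmall}), $U=s^dP$, where $\deg P\le2k_0$ and $|P|\le(16/1728)^d$ on $[\tau,1+\tau]$. Lemma \ref{smoothing}, applied to $B+\tau I$, gives $\|U(B+\tau I)\|\le1$. By (\ref{coercive}), $\|(I+B/\tau)^{-1}\|\le(1+a/\tau)^{-1}$. Since $1+8u\ge9^u$ on $[0,1]$,
\[
\|p(B)\|\le2(1+8L/d)^{-d}\le2\cdot9^{-L}\le e^{-L}.
\]

A real linear factor of $p$ is one inertial step. A real quadratic factor $1-c_1\lambda+c_2\lambda^2$ is realized by the two heavy ball steps $y=f(x)$ and
\[
x'=y+c_2(f(y)-y)+(c_1-c_2-1)(y-x).
\]
The chain rule again gives (\ref{linear}).

{\em Lower bound.} Let $d':=\min\{d,\lfloor\kappa L/12\rfloor\}$. Since $d'+L\ge\min\{d+L,\kappa L/12\}$, it suffices to show $N_{\rm sp}=\Omega(\sqrt{\kappa L(d'+L)})$. If $d'<L$, this follows from (\ref{classical}).

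Otherwise put $a':=3ad'/L\in[3a,1/4]$. For $B'\in\mathcal T_{d'}(a',1)$, the matrix $B=aI+(1-a)B'$ defines a map in $\mathcal G_d(\kappa)$. Let $p(0)=1$ and
\[
\deg p\le\frac{d'}{24\sqrt{a'}}=\frac1{24}\sqrt{\kappa Ld'/3}.
\]
Apply (\ref{plateau}) to $\lambda\mapsto p(a+(1-a)\lambda)$ with $\eta=a/(1-a)\le4a/3$. It gives $\max_B\|p(B)\|\ge e^{-4L/9}/3$, which exceeds $e^{-L}$ because $e^{10/9}>3$. The direct sum argument finishes the proof.

\subsection{Proof of Theorem \ref{strict}: inertial factors}

By (\ref{classical}), it remains to find an absolute $c>0$ such that no inertial iteration succeeds in
\[
k\le c\min\{\kappa L,d\sqrt\kappa\}
\]
steps. We may assume $k\ge\sqrt\kappa L/2.2\ge\sqrt\kappa/2$. Then $\sqrt\kappa\ge1/(2.2c)$ and $d\ge1/(2c)$. All limits as $c\to0$ below are uniform in the other parameters.

{\em Step 1: the instance.} For $x\ge0$, the harmonic measure $\nu_x$ of $[a,1]$ seen from $-x$ has density
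\[
\frac{\sqrt{(a+x)(1+x)}}{\pi(\lambda+x)\sqrt{(\lambda-a)(1-\lambda)}}.
\]
Gauss quadrature provides a diagonal matrix $Z_0$ with entries in $[a,1]$ and a unit vector $y_0$ such that $\|p(Z_0)y_0\|^2=\int p^2\,d\nu_0$ whenever $\deg p\le k$.

Identify $\mathbb R^d$ with real power series in $\zeta$ modulo $\zeta^d$, so that $S$ is multiplication by $\zeta$. Let $q:=\lfloor m/2\rfloor$. For $1\le j\le k$ put
\begin{gather*}
\mu_j:=\min\{\sqrt a,\ qa/(64j)\},\qquad\alpha_j:=1-\mu_j,\\
z_j(\zeta):=1-(1-a)\frac{\alpha_j+\zeta}{1+\alpha_j\zeta},\qquad Z_j:=z_j(S).
\end{gather*}
Let $y_j$ be the normalized coefficient vector of
\[
\psi_j(\zeta):=[(1+\alpha_j\zeta)(1-\zeta)]^q .
\]
The matrix $Z_j$ is triangular with its eigenvalue in $[a,1]$. The identity
\[
\|y+\alpha Sy\|^2-\|\alpha y+Sy\|^2=(1-\alpha^2)(\|y\|^2-\|Sy\|^2)
\]
shows that $\|I-Z_j\|\le1-a$. So $B:=\bigoplus_{j=0}^kZ_j$ defines a map in $\mathcal G_d(\kappa)$. Take $x^{(0)}:=\bigoplus_j2^{-(j+1)/2}y_j$, which has norm at most $1$.

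Suppose that $p(\lambda)=\prod_{i<k}(1-\omega_i\lambda)$ has real factors and $\|p(B)x^{(0)}\|\le e^{-L}$. For $y\ne0$, the convex quadratic $\omega\mapsto\|y-\omega By\|^2$ is minimized at $y^\top By/\|By\|^2$, which lies in $(0,1/a]$ by (\ref{coercive}). The matrices $I-\omega_iB$ commute. So we may move each $\omega_i$ in turn to the nearest point of $[0,1/a]$ without increasing the error. We now have
\begin{equation}\label{blocks}
\|p(Z_j)y_j\|^2\le2^{j+1}e^{-2L}\qquad(0\le j\le k).
\end{equation}
Let $t:=\sum_i\omega_i$, and note that $ta\le k$.

{\em Step 2: the diagonal block forces large factors.} We have $d\nu_x/d\nu_0\le\sqrt{1+x/a}$ and $\int p^2\,d\nu_0\le1$. Subharmonicity of $\log|p|-kg$ and Jensen's inequality give
\[
\log p(-x)\le kg(-x)+\tfrac14\log(1+x/a).
\]
For $x\ge a$ we have $g(-x)\le2\sqrt{(a+x)/(1-a)}\le3.3\sqrt x$. The last term is at most $\frac14\sqrt{\kappa x}\le k\sqrt x/2$. Hence
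\begin{equation}\label{logsum}
\sum_i\log(1+\omega_ix)\le4k\sqrt x\qquad(x\ge a).
\end{equation}
At $x=a$ the left side is at least $ta\log2$, so $t\le6k\sqrt\kappa$.

On $[a,2a]$ the density of $\nu_0$ is at least $1/(2\pi a)$. By (\ref{blocks}) and Jensen's inequality, the mean of $\log|p|$ over this interval is at most $\frac12\log(4\pi)-L\le-L/3$. The function $u\mapsto u^{-1}\int_1^2\log|1-uy|\,dy$ is continuous on $(0,1]$ with a finite limit at $0$, so it is bounded. Applying this to the nonzero numbers $u=\omega_ia$, we find an absolute $c_0>0$ with
\begin{equation}\label{trange}
c_0\kappa L\le t\le6k\sqrt\kappa .
\end{equation}

Let $\omega_*:=(t/(16k))^2$. By (\ref{trange}), we may take $x=1/\omega_*$ in (\ref{logsum}), and its right side is then $tx/4$. Each $\omega_i\le\omega_*$ contributes at least $\omega_ix/2$ to the left side. Therefore
\begin{equation}\label{mass}
\sum_{\omega_i>\omega_*}\omega_i\ge t/2 .
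\end{equation}

{\em Step 3: growth on two arcs.} Fix $j:=\lceil ta\rceil\le k$, and drop the index $j$ from $\mu,\alpha,z,\psi$. By (\ref{trange}), $j\le C_1ta$ with $C_1:=1+1/c_0$. Hence
\[
\min\{\sqrt a,\ q/(64C_1t)\}\le\mu\le\min\{\sqrt a,\ q/(64t)\}.
\]
Put $A:=\omega_*\mu^2/(8a)$. Using (\ref{trange}) again, we get
\begin{align*}
\frac\mu a&\ge\min\Bigl\{\sqrt\kappa,\ \frac{q\sqrt\kappa}{384C_1k}\Bigr\},\\
\sqrt{8A}&\ge\min\Bigl\{\frac{c_0\kappa L}{16k},\ \frac{q\sqrt\kappa}{1024C_1k}\Bigr\}.
\end{align*}
As $c\to0$, it follows that $\mu\to0$, while $q$, $\mu/a$ and $A$ tend to infinity. From now on $c$ is sufficiently small.

Let $\chi:=(\alpha+\zeta)/(1+\alpha\zeta)$. Then
\begin{equation}\label{mobius}
z=a+(1-a)(1-\chi),\qquad1-\chi=\mu\,\frac{1-\zeta}{1+\alpha\zeta}.
\end{equation}
On $\Gamma:=\{|\zeta|=1,\ |\re\zeta|\le1/2\}$ we have $|\chi|=1$ and $|1\pm\zeta|\in[1,\sqrt3]$. So $u:=|1-\chi|$ lies in $[\mu/2,2\mu]$, and
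\begin{align*}
\re z&=a+(1-a)u^2/2\le3a,\\
|z|^2&=a^2+(1-a)u^2\ge\mu^2/8 .
\end{align*}
For $\omega\ge0$ this gives $|1-\omega z|^2\ge D-6\omega a$, where $D:=1+\omega^2\mu^2/8\ge\omega\mu/\sqrt2$. Since $6\omega a/D\le6\sqrt2\,a/\mu\le1/2$,
\[
\log|1-\omega z|^2\ge\log D-12\omega a .
\]
Always $\log D\ge0$. If $\omega_*<\omega\le1/a$, then $D\ge1+A\omega a$, and concavity gives $\log D\ge\omega a\log(1+A)$. Summing over the factors and using (\ref{mass}), we obtain on $\Gamma$
\begin{equation}\label{growth}
\log|p(z)|^2\ge ta\bigl(\tfrac12\log(1+A)-12\bigr)\ge10j .
\end{equation}

{\em Step 4: the block $Z_j$ detects the growth.} Let $P$ be the Taylor polynomial of $p$ at $0$ of order $q$. The $l$th coefficient of $p$ has modulus at most $t^l/l!$. For $|z|\le4\mu$, therefore,
\[
|p(z)-P(z)|\le\sum_{l>q}\frac{(4\mu t)^l}{l!}\le16^{-q}e^{64\mu t}\le(e/16)^q .
\]
By (\ref{mobius}), $|z(\zeta)|\le4\mu$ both on $\Gamma$ and on the circle $|\zeta|=1/2$. On $\Gamma$, (\ref{growth}) then gives $|P(z)|\ge e^{5j}-1$. On the circle, Cauchy's estimate for the first $d$ Taylor coefficients of $(p-P)(z(\zeta))$ gives
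\[
\|p(Z_j)-P(Z_j)\|\le2^d(e/16)^q\le4(e/4)^q\le1 .
\]

The product $P(z(\zeta))\psi(\zeta)$ is a polynomial of degree at most $2q<d$, so reduction modulo $\zeta^d$ leaves it unchanged. By Parseval's identity, $\|P(Z_j)y_j\|^2$ is the mean of $|P(z(\zeta))|^2$ on the unit circle, for the probability density proportional to $|\psi|^2$.

On that circle $|\psi|^{1/q}$ differs from $2|\im\zeta|$ by at most $2\mu$. It is thus at most $1.8$ outside $\Gamma$, and at least $1.9$ where $|\im\zeta|\ge0.96$. Since $q$ is large, $\Gamma$ has probability at least $1/4$. Consequently,
\[
\|p(Z_j)y_j\|\ge\tfrac12(e^{5j}-1)-1>2^{j+1}.
\]
This contradicts (\ref{blocks}) and completes the proof.

\end{document}
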